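# A DIMENSION-FREE CRITERION FOR EXACT NORMALITY IN NONPARAMETRIC SEQUENTIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $f$ belong to a uniformly bounded class of densities on a probability space, and let $\mu(f)\in\ell^2$ be a parameter. Let $\Delta_n$ be the infimum, over linear estimators based on $n$ observations, of the sum of the largest directional standard deviation, the largest norm of a summand and the Gaussian width of the set of biases. We show that if $\Delta_n\to0$, a randomized sequential rule gives an estimator whose law is exactly $N(\mu(f),\sigma^2I)$ for every $f$, with $\sigma$ of order $\Delta_n(\log n)^{3/2}$. The rule stops by time $n$ with probability tending to one. If $\mu$ is affine and the class is convex, uniformly Hölder continuous and symmetric about the uniform density on a cube, no such rule attains a $\sigma$ of smaller order than $\Delta_n(\log n)^{-2}$. For a Hölder ball of smoothness $s$ on $[0,1]^p$, a sequential estimator of the whole density with an error law free of $f$ exists if and only if $s>p$. Its best rate is then $n^{-(s-p)/(2s-p)}$ up to a logarithmic factor.

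## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with a density $f$ with respect to a probability measure $\nu$ on a space $\mathcal X$. The main case is Lebesgue measure on $[0,1]^p$. Carroll [5] and Isogai [11] proved that kernel estimators of a value $f(x)$ remain asymptotically normal when the sample size is random, the latter for the random indices of Rényi [18]. Xu and Martinsek [22] obtained sequential confidence bands with asymptotically correct coverage. Such theorems supply an approximate error law, from which confidence statements of prescribed width are read off. For a normal mean, Stein [19] showed that a random sample size can supply such a law exactly. We ask when this can be done for the whole density, or for infinitely many of its functionals at once, and with what precision.

Two groups of earlier results are close to this question. The first is approximate. Nussbaum [16] and Brown, Carter, Low and Zhang [4] proved that density estimation is asymptotically equivalent to Gaussian white noise over smoothness classes. Without smoothness, the usual bounds depend on the dimension $D$. Those of Carter [6] for multinomial counts, and of Zhai [23] and Eldan, Mikulincer and Zhai [9] for summands of norm $\sqrt D$, tend to zero only if $D=o(\sqrt n)$.

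The second group is exact. Keane and O'Brien [12], Nacu and Peres [15] and Holtz, Nazarov and Peres [10] turn a coin of unknown bias into another coin by a stopping rule. Li and Liu [14] study the exact reproduction of one experiment by sequential sampling from another. We know of no earlier criterion giving the attainable precision of an exactly normal estimator in arbitrary dimension.

Let $\mathcal F$ be a class of densities bounded by a constant $\Gamma$, and let $\mu:\mathcal F\to\ell^2$. A *rule* is a pair $(N,Y)$. Here $N$ is a stopping time of the observations and of an independent source of randomness, finite almost surely for every $f\in\mathcal F$, and $Y$ is determined at time $N$. Let $g=(g_1,g_2,\dots)$ be independent standard normal variables with joint law $\gamma$. The rule is *exactly normal at level* $\sigma$ if

$$Y\ \text{has the law of}\ \mu(f)+\sigma g\qquad\text{for every } f\in\mathcal F. \tag{1.1}$$

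Consider a linear estimator $n^{-1}\sum_{i\le n}w(X_i)$, where $w:\mathcal X\to\ell^2$ is bounded, measurable and has finitely many nonzero coordinates. Put $b_f=\mu(f)-\int wf\,d\nu$ and

$$V(w)=\sup_{|v|\le1}\int\langle w,v\rangle^2d\nu,\qquad B(w)=\sup_x|w(x)|,\qquad W(w)=E\sup_{f,f'\in\mathcal F}\langle g,b_f-b_{f'}\rangle .$$

The last expression means the supremum of its values over finite subsets of $\mathcal F$. Set

$$\Delta_n=\inf_w\Big\{\big(V(w)/n\big)^{1/2}+B(w)/n+W(w)\Big\}. \tag{1.2}$$

The three terms correspond to the variance condition (H3), the Liapounov condition (H4) and the bias condition (H5) of [11]. The dimension does not appear in them.

We show that these terms govern exact normality. If $\Delta_n\to0$, a level of order $\Delta_n(\log n)^{3/2}$ is attained by a rule that stops by time $n$ with high probability (Theorem 1). For affine parameters on convex symmetric classes with a Hölder modulus of continuity, this is optimal among all rules up to a power of $\log n$ (Theorem 2). Thus linear estimators determine the answer, as they do for the minimax risk of one linear functional (Donoho and Liu [8]). For the whole density on a Hölder ball, an exact error law costs $p$ derivatives: the usual rate $n^{-s/(2s+p)}$ holds, up to logarithms, with $s-p$ in place of $s$ (Theorem 3).

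Section 2 contains the tools and Section 3 the theorems. The Appendix gives the main construction, a Markov chain that is driven by fresh observations and has a nearly normal stationary law centred at the population mean of $w$.

## 2. Auxiliary Results

The letters $c,C$ denote positive constants. We first record three known facts. For (a) see [2, Sections 4.8 and 5.7], for (b) see [20, Theorem 7.2.1], and for (c) see [13, Chapter 3] and [17].

LEMMA 2.1. (a) *Let $\pi$ have a density proportional to $e^{-\Psi}$ on $R^D$, with $\nabla^2\Psi\ge I/2$. Then*

$$\operatorname{Ent}_\pi(h^2)\le4\int|\nabla h|^2d\pi,\qquad \operatorname{Var}_\pi(h)\le2\int|\nabla h|^2d\pi ,$$

*where $\operatorname{Ent}_\pi(h)=\int h\log h\,d\pi-\int h\,d\pi\,\log\int h\,d\pi$.*

(b) *Let $A_i$ be finitely many independent positive semidefinite random matrices. Suppose that $\|A_i\|\le l\le v$, $\|\sum EA_i\|\le v$ and $\operatorname{tr}\sum EA_i\le t$. Then*

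$$P\Big\{\Big\|\sum A_i\Big\|\ge2v\Big\}\le2(1+t/v)(e/4)^{v/l}.$$

(c) *A measurable seminorm $S$ that is finite $\gamma$-almost everywhere satisfies $Ee^{S(g)}<\infty$. In finite dimension, $P\{S(g)\le t\}\ge2/3$ implies $ES(g)^2\le Ct^2$ with $C$ absolute, and $ES(Qg)^2\le\|Q\|^2ES(g)^2$ for every matrix $Q$.*

DEFINITION. A bounded function $\theta:\mathcal F\to R$ is *estimable* if for every $\varepsilon>0$ there is a possibly randomized statistic $T$ of a fixed number of observations with $\sup_fE_f|T-\theta(f)|\le\varepsilon$.

Means of bounded statistics are estimable. So are uniform limits of estimable functions and continuous functions of finitely many of them. The next lemma follows the idea of [12].

LEMMA 2.2. *If $\theta$ is estimable and $c\le\theta\le1-c$ for some $c>0$, then some rule has $Y\in\{0,1\}$ and $E_fY=\theta(f)$ for all $f$.*

PROOF. Put $\theta_0=\theta$. Given an estimable $\theta_k$ with values in $[0,1]$, choose a $[0,1]$-valued statistic $T_k$ whose mean $t_k(f)$ is uniformly within $c2^{-k-1}$ of $\theta_k(f)$. Put $\theta_{k+1}=2\theta_k-t_k$. This function is estimable. It has values in $[0,1]$, because $|\theta_{k+1}-\theta_0|<c$. Since $\theta_k=(t_k+\theta_{k+1})/2$, we have $\theta=\sum_{k\ge0}2^{-k-1}t_k$. Draw $k$ with probability $2^{-k-1}$, and put $Y=1$ with probability $T_k$. ∎

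If $\theta$, $c$ and the estimators depend measurably on a further variable $y$, then so does this rule.

A *partial rule* uses a bounded number of observations and either returns a value or fails. Its *output law* is the resulting subprobability measure.

LEMMA 2.3. *Let $q_f$ be probability densities with respect to $\gamma$ such that $e^{-S}\le q_f\le e^S$, where $\int e^Sd\gamma<\infty$. Let a partial rule based on $n$ observations have output law $k_f\gamma$, with $k_f\le e^{-\delta}q_f$ almost everywhere for some $\delta>0$. Suppose that $f\mapsto q_f(y)$ and $f\mapsto k_f(y)$ are estimable for almost every $y$, measurably in $y$. Then there is a rule such that, for all $f$, $Y$ has law $q_f\gamma$ and*

$$P_f\{N>n\}\le1-\int k_f\,d\gamma .$$

PROOF. Put $h_f=\max\{q_f-k_f,(1-e^{-\delta})q_f\}$, which equals $q_f-k_f$ almost everywhere. Run the partial rule, and return its value if it succeeds. It fails with probability $\int h_f\,d\gamma$.

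In that case draw $y$ from the law proportional to $e^S\gamma$ and accept it with probability $h_f(y)e^{-S(y)}/2$. This probability is estimable and lies between $(1-e^{-\delta})e^{-2S(y)}/2$ and $1/2$. Hence Lemma 2.2 carries out the decision from fresh observations. Repeat until a value is accepted. The accepted value has law proportional to $h_f\gamma$, so the overall law is $(k_f+h_f)\gamma=q_f\gamma$. ∎

For a function $\rho$ from $R^D$ to a finite-dimensional normed space, write

$$[\rho]=\big(E\|\rho(g)\|^2\big)^{1/2},\qquad \rho_1(y)=E\{\rho(g)\langle g,y\rangle\}.$$

Thus $\rho_1$ is the linear term of the Hermite expansion $\rho=\sum_j\rho_j$. We need the following variant of Pisier's bound [17, Chapter 2], and we prove it by his method.

LEMMA 2.4. *Suppose that $[\rho]<\infty$ and that $\rho$ is the sum of a linear map and a function with values in a subspace $\mathcal L$ of dimension at most $d$. Then $[\rho_1]\le C\log(2d)\,[\rho]$, with $C$ absolute.*

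PROOF. Let $k=\lceil\log_2(2d)\rceil$. By Bernstein's inequality, $|P'(0)|\le2k\max_{|t|\le1/2}|P(t)|$ for polynomials of degree at most $k$. The Hahn–Banach theorem therefore gives a signed measure $\zeta$ on $[-1/2,1/2]$, of variation at most $2k$, whose moments satisfy $c_1=1$ and $c_j=0$ for the other $j\le k$. For $j>k$ we have $|c_j|\le2k2^{-k}$.

The operators $T_t\rho(y)=E\rho(ty+\sqrt{1-t^2}\,g)$ do not increase $[\,\cdot\,]$, and

$$\int T_t\rho\,d\zeta(t)=\rho_1+R,\qquad R=\sum_{j>k}c_j\rho_j .$$

The function $R$ takes values in $\mathcal L$. Take an Auerbach basis of $\mathcal L$, and extend its coordinate functionals to the whole space with norm one. By orthogonality of the Hermite expansion, each coordinate of $R$ has $L^2$ norm at most $2k2^{-k}[\rho]$. Hence $[R]\le k[\rho]$ and $[\rho_1]\le3k[\rho]$. ∎

## 3. Main Results

The construction rests on the following lemma, which is proved in the Appendix.

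LEMMA 3.1. *There are constants $c_0>0$ and $m_0$, depending only on $\Gamma$, with the following property. Let $m\ge m_0$ be an integer, let $D$ be arbitrary, and let $w:\mathcal X\to R^D$ satisfy*

$$V(w)\le c_0m,\qquad B(w)\le c_0m(\log m)^{-1/2}.$$

*Then there is a partial rule based on at most $20m\log m$ observations whose output law $L_f$ satisfies*

$$L_f\le e^{3/m}N\Big(\int wf\,d\nu,\ I\Big),\qquad L_f(R^D)\ge1-1/m \tag{3.1}$$

*for every density $f\le\Gamma$. Moreover, $L_f$ has a density whose value at each $y$ is the mean of a bounded statistic, measurable in $y$.*

THEOREM 1. *Assume $\Delta_n\to0$. There are constants $C$ and $n_0$, depending only on $\Gamma$, such that for $n\ge n_0$ and $\sigma>C\Delta_n(\log n)^{3/2}$ there is an exactly normal rule at level $\sigma$ with*

$$\sup_{f\in\mathcal F}P_f\{N>n\}\le6(\log n)^{-3/4}. \tag{3.2}$$

PROOF. By scaling we may take $\sigma=1$. Put $m=\lfloor n/(20\log n)\rfloor$ and $\delta=(\log n)^{-3/4}$. If $C$ is large, (1.2) gives a function $w$ that satisfies the hypotheses of Lemma 3.1 and has $W(w)\le\delta^2$. Write $\theta_f=\int wf\,d\nu$. Fix $f_0\in\mathcal F$. After subtracting a known vector from $\mu$, we may assume $b_{f_0}=0$. Then

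$$|b_f|=\sqrt{\pi/2}\,E|\langle g,b_f\rangle|\le2\delta^2 .$$

First we choose versions of the linear forms $\langle y,\mu(f)\rangle$. Since $\Delta_n\to0$, there are $w_j$ with $W(w_j)\le2^{-j}$. The vectors $\theta_{j,f}=\theta_{f_0}+\int w_j(f-f_0)\,d\nu$ have finitely many nonzero coordinates, and

$$\sup_f|\mu(f)-\theta_{j,f}|\le2^{1-j},\qquad E\sup_f|\langle g,\theta_{j+1,f}-\theta_{j,f}\rangle|\le2^{1-j}.$$

Let $\mathcal Y$ be the set of $y$ with $\sum_j\sup_f|\langle y,\theta_{j+1,f}-\theta_{j,f}\rangle|<\infty$. It is a Borel linear space of full $\gamma$-measure, and it contains the finitely supported vectors. On $\mathcal Y$ the limit $\xi_f(y)=\lim_j\langle y,\theta_{j,f}\rangle$ is linear in $y$ and uniform in $f$. By the Cameron–Martin formula, $Q_f=N(\mu(f),I)$ has $\gamma$-density

$$q_f(y)=\exp\{\xi_f(y)-|\mu(f)|^2/2\}.$$

Both terms in the exponent are uniform limits of estimable functions, so $q_f(y)$ is estimable, measurably in $y$. Lemma 2.1(c), applied to $\sup_f|\xi_f|$, gives the envelope required in Lemma 2.3.

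Next we deal with the bias. Put $\beta_f(y)=\xi_f(y)-\langle y,\theta_f\rangle$ and $S(y)=\sup_f|\beta_f(y)|$. Fatou's lemma gives $ES(g)\le W(w)\le\delta^2$.

Run the partial rule of Lemma 3.1 twice, independently, filling the coordinates not used by $w$ with standard normal variables. Call the outputs $y$ and $y'$. Return $y$ if both runs succeed and $S(y-y')\le\delta$, and fail otherwise. To keep both runs within $n$ observations we use $\lfloor m/2\rfloor$ in place of $m$. This only changes $C$, and we denote the new value again by $m$.

If $S(y-y')\le\delta$, then $1\le\exp\{\delta+\beta_f(y-\theta_f)-\beta_f(y'-\theta_f)\}$. By (3.1), the probability of returning a value in a Borel set $A$ is therefore at most

$$e^{6/m+\delta}\,E\big\{1_A(\theta_f+g)e^{\beta_f(g)}\big\}\,Ee^{-\beta_f(g)}=e^{6/m+\delta+|b_f|^2}Q_f(A)\le e^{2\delta}Q_f(A)$$

for large $n$. By (3.1) and Markov's inequality, the probability of failure is at most

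$$2/m+e^{6/m}\sqrt2\,\delta\le3\delta .$$

Finally, keep the returned value only with probability $e^{-3\delta}$. The new output law $k_f\gamma$ is at most $e^{-\delta}Q_f$ and has mass at least $1-6\delta$. The value $k_f(y)$ is a product of means of bounded statistics, one from each run, and is thus estimable. Lemma 2.3 now gives the theorem. ∎

EXAMPLE. Let $\mathcal F$ consist of all densities bounded by $\Gamma$. Let $\phi_1,\dots,\phi_D$ be any orthonormal system in $L^2(\nu)$ with $\sum_j\phi_j^2\le AD$, and let $\mu(f)=(\int\phi_jf\,d\nu)_{j\le D}$. Taking $w=(\phi_j)$ gives

$$\Delta_n\le n^{-1/2}+(AD)^{1/2}/n .$$

For fixed $A$, as many as $D=n$ coefficients can therefore be estimated with exactly independent normal errors of size $O(n^{-1/2}(\log n)^{3/2})$. Neither smoothness of $f$ nor localization of the $\phi_j$ is needed.

We turn to the converse.

DEFINITION. The pair $(\mathcal F,\mu)$ satisfies *Condition* $S(n,d)$ if the following hold.

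1. $\mathcal F=\{1+u:u\in\mathcal U\}$, where $\mathcal U$ is convex and symmetric, and $\mu$ is affine.
2. There is a measurable partition of $\mathcal X$ into $d$ cells such that $|u-\bar u|\le1/n$ for every $u\in\mathcal U$, where $\bar u$ equals the $\nu$-average of $u$ on each cell.

Symmetry implies $|u|\le1$. For a uniformly Hölder continuous class on $[0,1]^p$, the second requirement holds with $d$ polynomial in $n$. We write $P_1,E_1$ for probability and expectation under $f=1$.

THEOREM 2. *Let $n\ge2$ and assume Condition $S(n,d)$. If a rule is exactly normal at level $\sigma$ and $P_1\{N\le n\}\ge3/4$, then*

$$\Delta_n\le C\sigma(\log nd)^2,$$

*where $C$ is an absolute constant.*

PROOF. We may take $\sigma=1$ and $\mu(1)=0$, and we write $\mu(u)$ for $\mu(1+u)$. Discard cells of measure zero. It suffices to find an $\ell^2$-valued $w$, constant on cells, with

$$V(w)\le Cn,\qquad B(w)\le Cn(\log nd)^{1/2},\qquad W(w)\le C(\log 2d)^2. \tag{3.3}$$

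Indeed, deleting all but finitely many coordinates of $w$ does not increase $V$ or $B$, and changes $W$ arbitrarily little.

For each finite subset of $\mathcal U$, the conditions (3.3) define a bounded closed convex subset of $(\ell^2)^d$, which is weakly compact. So we may assume that $\mathcal U$ is the symmetric convex hull of finitely many functions. After projecting $Y$ on the span of $\mu(\mathcal U)$, we may also assume that $Y$ is finite-dimensional.

Give the dual of the span of $\mathcal U$ the norm $\|r\|=\sup_{u\in\mathcal U}|r(u)|$. Let $\xi(y)$ be the functional $u\mapsto\langle y,\mu(u)\rangle$. Let $\mathcal L$ be the subspace of functionals that depend only on the cell averages $\bar u_1,\dots,\bar u_d$.

*Step 1: a nonlinear representation.* Let $\nu_j$ be the measure of cell $j$, and let $n_j$ be the number of $X_1,\dots,X_n$ in it. Put

$$\Omega=\{N\le n\},\qquad q(y)=P_1(\Omega\mid Y=y),\qquad m_j(y)=E_1(1_\Omega n_j\mid Y=y).$$

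Let $|t|\le1/2$ and $u\in\mathcal U$. The event $\{Y\in A\}\cap\Omega$ is determined at time $n$. Exact normality under $1+tu$ therefore gives, for almost every $y$,

$$e^{t\langle y,\mu(u)\rangle}\ge e^{t\langle y,\mu(u)\rangle-t^2|\mu(u)|^2/2}\ge E_1\Big\{1_\Omega\prod_{i\le n}(1+tu(X_i))\,\Big|\,Y=y\Big\}.$$

We have $\log(1+tu)\ge t\bar u-t^2\bar u^2-1/n$. Apply Jensen's inequality conditionally on $Y=y$ and $\Omega$, take logarithms, and multiply by $q$. Since $q-q\log q\le1$, we obtain

$$t\Big(\sum_j\bar u_jm_j-q\langle y,\mu(u)\rangle\Big)\le1+t^2\sum_j\bar u_j^2m_j .$$

This is trivial where $q=0$. By continuity it holds for all $t$ and $u$ outside one null set. The choice $|t|=\min\{1/2,(\sum\bar u_j^2m_j)^{-1/2}\}$ gives

$$\Big|q\langle y,\mu(u)\rangle-\sum_j\bar u_jm_j\Big|\le4+2\Big(\sum_j\bar u_j^2m_j\Big)^{1/2},\qquad u\in\mathcal U .$$

By the Hahn–Banach theorem, the functional on the left is the sum of one of norm at most 4 and one of the form $\sum\psi_j\bar u_jm_j$ with $\sum\psi_j^2m_j\le4$. The $\psi_j(y)$ may be chosen measurably. The terms with $|\psi_j|>1$ together have norm at most $\sum\psi_j^2m_j\le4$, and we replace these $\psi_j$ by zero. Thus $|\psi_j|\le1$, and the element $T(y)$ of $\mathcal L$ defined by

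$$T(y)u=\sum_j\bar u_j(1+\psi_j(y))m_j(y)$$

satisfies

$$\|q(y)\xi(y)-T(y)\|\le8. \tag{3.4}$$

*Step 2: linearization.* Since $E(1-q(g))\le1/4$, we have $q(g)\ge1/4$ with probability at least $2/3$. By (3.4), the seminorm $\operatorname{dist}(\xi(g),\mathcal L)$ is then at most 32. Lemma 2.1(c) gives an $\mathcal L$-valued function $s$ with $[\xi-s]\le C$. By Lemma 2.4, its linear term satisfies

$$[\xi-s_1]\le C\log2d. \tag{3.5}$$

The function $qs_1-T$ takes values in $\mathcal L$, and $[qs_1-T]\le C\log 2d$ by (3.4) and (3.5). Its linear term is $s_1\circ Q-T_1$, where $Q=E\{q(g)gg^{\top}\}$. For a unit vector $v$, the Cauchy–Schwarz inequality gives $E\{(1-q(g))\langle g,v\rangle^2\}\le\sqrt3/2$. Hence $\|Q^{-1}\|\le8$. Applying Lemma 2.4 again, followed by Lemma 2.1(c) and (3.5), we get

$$[\xi-T_1\circ Q^{-1}]\le C(\log2d)^2. \tag{3.6}$$

Define $w_0$ on cell $j$ by

$$w_0=\nu_j^{-1}E_1\big\{Y1_\Omega\big(n_j-n\nu_j+\psi_j(Y)n_j\big)\big\}.$$

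Since $\int u\,d\nu=0$, we have $T_1(y)u=\langle y,\int w_0u\,d\nu\rangle$. Thus (3.6) yields $W(Q^{-1}w_0)\le C(\log2d)^2$.

*Step 3: the size of $w_0$.* Let $v$ be a unit vector and let $\sum\phi_j^2\nu_j=1$. Then

$$\int\langle w_0,v\rangle\phi\,d\nu\le E_1\Big|\langle Y,v\rangle\sum_j\phi_j(n_j-n\nu_j)\Big|+2E_1\Big\{|\langle Y,v\rangle|\Big(\sum_j\phi_j^2m_j(Y)\Big)^{1/2}\Big\}\le3\sqrt n .$$

Hence $V(w_0)\le9n$.

Given an event of probability $\nu_j$, the conditional absolute mean of a standard normal variable is at most $C(\log(e/\nu_j))^{1/2}$. Applying this to each event $\{X_i\in\text{cell }j\}$ shows that $|w_0|\le Cn(\log(e/\nu_j))^{1/2}$ on cell $j$.

Put $w=Q^{-1}w_0$ on the cells with $\nu_j>(nd)^{-2}$, and $w=0$ on the others. Omitting the others increases $W$ by at most

$$Cn\sum_{j:\ \nu_j\le(nd)^{-2}}\nu_j(\log(e/\nu_j))^{1/2}\le C .$$

Therefore $w$ satisfies (3.3). ∎

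Finally we consider the density itself. For $s,M>0$, let $\Sigma(s,M)$ be the class of densities $f$ on $[0,1]^p$ such that the derivatives of $f-1$ of order less than $s$ are bounded by $M$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

A rule $(N,\hat f)$ with values in $L^1([0,1]^p)$ is *pivotal* if the law of $\hat f-f$ is the same for all $f\in\Sigma(s,M)$. This law need not be Gaussian.

THEOREM 3. *If $s\le p$, no pivotal rule exists. If $s>p$, the following hold for all large $n$, with constants depending only on $s,p,M$.*

(i) *If a pivotal rule satisfies $P_1\{N\le n\}\ge3/4$ and $P_1\{\|\hat f-1\|_1\le r\}\ge3/4$, then $r\ge c\,n^{-(s-p)/(2s-p)}$.*

(ii) *There is a centred Gaussian process $Z$, not depending on $n$ and with $E\|Z\|_\infty<\infty$, and there is a rule satisfying (3.2), such that for every $f\in\Sigma(s,M)$ the error $\hat f-f$ has exactly the law of*

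$$C\,n^{-(s-p)/(2s-p)}(\log n)^{7/2}\,Z .$$

PROOF. We begin with (ii). Let $\{\phi_{jk}\}$ be the orthonormal basis of dyadic piecewise polynomials of degree less than $s$ (see Alpert [1]). Level $j$ has at most $C2^{jp}$ functions, whose supports have bounded overlap. They satisfy $|\phi_{jk}|\le C2^{jp/2}$, and Taylor's theorem gives $|\int f\phi_{jk}|\le C2^{-j(s+p/2)}$. The expansion of $f$ converges uniformly. Put

$$a_j=2^{jp/2}(j+1)^2,\qquad \mu(f)=\Big(a_j\int f\phi_{jk}\Big)_{j,k},\qquad Z=\sum_{j,k}a_j^{-1}g_{jk}\phi_{jk}.$$

Then $E\|Z\|_\infty\le C\sum_j(j+1)^{-3/2}<\infty$. For $w=(a_j\phi_{jk})_{j\le J}$ we have

$$V(w)^{1/2}\le(J+1)^22^{Jp/2},\qquad B(w)\le C(J+1)^22^{Jp},\qquad W(w)\le C(J+1)^22^{-J(s-p)}.$$

The last bound is obtained by summing $\sup_f|\mu_{jk}(f)|$ over $j>J$. Taking $2^J$ of order $n^{1/(2s-p)}$ gives

$$\Delta_n\le C(\log n)^2n^{-(s-p)/(2s-p)}.$$

Let $Y$ be given by Theorem 1, and put $\hat f=\sum a_j^{-1}Y_{jk}\phi_{jk}$. This proves (ii).

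For the negative statements, let a pivotal rule satisfy the two hypotheses of (i) with $r>0$, for any value of $s$. Fix a nonzero smooth function $\omega$ with compact support in $(0,1)^p$, $\int\omega=0$ and $|\omega|\le1$. Divide the cube into $D=l^p$ equal cubes, and let $\omega_I$ be the copy of $\omega$ rescaled to cube $I$. Let $\delta=c_1l^{-s}$, where $c_1\le1/2$ is so small that

$$f_u=1+\delta\sum_Iu_I\omega_I\in\Sigma(s,M)\qquad\text{for all }u\in[-1,1]^D .$$

Put $Y_I^0=\int(\hat f-1)\omega_I\big/\int\omega_I^2$ and $Y=Y^0+rg$, with $g$ independent of the rule. Under $f_u$, the vector $Y-\delta u$ has a continuous density $h$ that does not depend on $u$. Let $\varphi_r$ be the density of $rg$, and put $\Omega=\{N\le n\}$ and $\Lambda(u)=\prod_{i\le n}f_u(X_i)$. For every $y$ and $u$,

$$h(y-\delta u)=E_{f_u}\varphi_r(y-Y^0)\ge E_1\{1_\Omega\Lambda(u)\varphi_r(y-Y^0)\}. \tag{3.7}$$

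Substitute $u_I(y)=-\tanh(y_I/r)$. The map $y\mapsto y-\delta u(y)$ is a diffeomorphism with Jacobian

$$J(y)=\prod_I\big\{1+(\delta/r)\cosh^{-2}(y_I/r)\big\}\ge1 .$$

Multiplying (3.7) by $J(y)$ and integrating gives $E_1\{1_\Omega\Lambda(u(Y))J(Y)\}\le1$. By Jensen's inequality,

$$E_1\{1_\Omega\log\Lambda(u(Y))\}+E_1\{1_\Omega\log J(Y)\}\le-P_1(\Omega)\log P_1(\Omega)\le P_1\{N>n\}. \tag{3.8}$$

For every $u$ we have $\log\Lambda(u)\ge-\delta\sum_I|\sum_{i\le n}\omega_I(X_i)|-n\delta^2$. So the first term of (3.8) is at least $-\delta\sqrt{nD}-n\delta^2$.

The event $\Omega\cap\{\|\hat f-1\|_1\le r\}$ has probability at least $1/2$. On it $\sum_I|Y_I^0|\le CDr$, so at least half of the indices satisfy $|Y_I^0|\le2Cr$. Averaging over $g$, we find that the second term of (3.8) is at least $cD\min\{1,\delta/r\}$. Hence

$$cD\min\{1,\delta/r\}\le P_1\{N>n\}+\delta\sqrt{nD}+n\delta^2. \tag{3.9}$$

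If $s>p$, take $l=\lceil n^{1/(2s-p)}\rceil$. The right side of (3.9) is then at most 1, and $cD>1$ for large $n$. It follows that $r\ge cD\delta$, which is (i).

If $s\le p$, any pivotal rule satisfies the two hypotheses for some fixed $r$ and all large $n$. Divide (3.9) by $D\delta\ge c_1$ and let $l\to\infty$. This gives $c/r\le P_1\{N>n\}/c_1$ for all large $n$, which contradicts $N<\infty$. ∎

REMARK. For $s=2$ and $p=1$, the best pivotal rate is $n^{-1/3}$ up to logarithms, whereas the minimax rate is $n^{-2/5}$. For $s=2$ and $p\ge2$ no pivotal rule exists. When $s>p$, part (ii) gives simultaneous confidence bands for $f$ itself whose coverage probability is known and does not depend on $f$.

REMARK. By (3.2), $\max(N,n)/n\to1$ in probability, so these sample sizes satisfy Condition A of [11] with $\theta=1$. We make no claim about $EN$ or about computing time. We do not know whether the logarithmic gap between Theorems 1 and 2 can be closed.

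## Appendix

PROOF OF LEMMA 3.1. We use a Gibbs sampler with an auxiliary Poisson process. Such auxiliary variables were used by Zhang and De Sa [24] to subsample a given finite sum. Here they are obtained from fresh observations, so that the stationary law depends on the population. The passage from hypercontractivity to uniform mixing is that of Diaconis and Saloff-Coste [7]. The use of a gradient estimate is in the spirit of Wang [21].

Put $\tau=10^{-4}$, $a=w/m$ and $\alpha=c_0(\log m)^{-1/2}$. If $c_0\le\tau/\Gamma$, then

$$|a|\le\alpha,\qquad \Gamma m\int\langle a,v\rangle^2d\nu\le\tau|v|^2. \tag{A.1}$$

Fix an odd $C^2$ function $\chi$ that vanishes on $[-1/2,1/2]$ and satisfies $0\le\chi'\le1$, $|\chi''|\le4$ and $|t-\chi(t)|\le3/4$. Put $\lambda(t)=1+t-\chi(t)$, so that $1/4\le\lambda\le7/4$ and $0\le\lambda'\le1$. Define

$$H(z)=\Gamma m\int|\chi(\langle z,a\rangle)|\,d\nu,\qquad H_f(z)=m\int\chi(\langle z,a\rangle)f\,d\nu,\qquad\theta=\int wf\,d\nu .$$

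The function $H$ is known, and $0\le H-H_f\le2H$. By (A.1), $\|\nabla^2(H-H_f)\|\le8\tau$.

*Step 1: the rule.* From $m$ observations compute $\hat\theta=\sum_{i\le m}a(X_i)$. Let $\mathcal G$ be the set of finite point configurations $\eta$ with at most $4m$ points and $\|\sum_{x\in\eta}a(x)a(x)^\top\|\le8\tau$. Put $k=\lceil\log_2(10m)\rceil$. Starting from $z=0$, repeat the following two moves $3k$ times.

1. Draw a Poisson number with mean $2m$, and fail if it exceeds $4m$. Otherwise take that many fresh observations, and retain each observation $x$ independently with probability $\lambda(\langle z,a(x)\rangle)/2$. Fail if the retained configuration $\eta$ is not in $\mathcal G$.
2. Draw a new $z$ from the density proportional to
$$\exp\{-|z+\hat\theta|^2/2+H(z)\}\prod_{x\in\eta}\lambda(\langle z,a(x)\rangle). \tag{A.2}$$

At the end, return $\hat\theta+z$ if $H(z)\le1/m$, and fail otherwise.

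The rule uses at most $m+12km\le20m\log m$ observations for large $m$. Given everything before the last draw, the output has an explicit density. For each $y$ this density is bounded by a constant, because $|\hat\theta|\le m$, $\eta$ has at most $4m$ points and $0\le H(z)\le\Gamma m|z|$. This proves the last assertion of the lemma.

Until Step 4 we condition on $\hat\theta$. Let

$$\pi(dz)=A^{-1}e^{H(z)-H_f(z)}N(\theta-\hat\theta,I)(dz), \tag{A.3}$$

where $A$ is the normalizing constant. Then $A\ge1$, and Lemma 2.1(a) applies to $\pi$.

Consider the joint law under which $z$ has law $\pi$ and, given $z$, $\eta$ is a Poisson process with intensity $\Lambda_z=m\lambda(\langle z,a\rangle)f\,d\nu$. Relative to the Poisson process with intensity $mf\,d\nu$, the conditional density of $\eta$ is

$$p(\eta\mid z)=\exp\{-\langle z,\theta\rangle+H_f(z)\}\prod_{x\in\eta}\lambda(\langle z,a(x)\rangle). \tag{A.4}$$

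In the product of (A.3) and (A.4), all terms that involve both $z$ and $f$ cancel. Hence the conditional law of $z$ given $\eta$ is (A.2). Define

$$K_0h(z)=E\{E(h\mid\eta)\mid z\},\qquad Kh(z)=E\{1_{\mathcal G}(\eta)E(h\mid\eta)\mid z\}.$$

These operators are self-adjoint on $L^2(\pi)$, and $Kh\le K_0h$ for $h\ge0$. The transition kernel of one repetition of the rule is at most $K$. Below, $\|\cdot\|_r$ is the norm of $L^r(\pi)$.

*Step 2: two contraction estimates.* Let $v$ be a unit vector. By (A.4), the derivative of $\log p(\eta\mid z)$ in the direction $v$ is

$$S=\sum_{x\in\eta}\phi(x)-\int\phi\,d\Lambda_z,\qquad \phi=\frac{\lambda'}{\lambda}(\langle z,a\rangle)\,\langle a,v\rangle .$$

By (A.1), $E(S^2\mid z)=\int\phi^2d\Lambda_z\le4\tau$. For a bounded function $\Phi(\eta)$ it follows that $|\nabla E(\Phi\mid z)|^2\le4\tau\operatorname{Var}(\Phi\mid z)$. Lemma 2.1(a) gives $\operatorname{Var}E(\Phi\mid z)\le8\tau\operatorname{Var}\Phi$, and therefore

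$$\operatorname{Var}_\pi(K_0h)\le\tfrac14\operatorname{Var}_\pi(h). \tag{A.5}$$

The second estimate uses self-normalization, as in Bercu and Touati [3]. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, the exponential formula for Poisson processes gives

$$E\Big\{\exp\Big(tS-\frac{t^2}2\sum_{x\in\eta}\phi(x)^2\Big)\,\Big|\,z\Big\}\le\exp\Big(\frac{t^2}2\int\phi^2d\Lambda_z\Big).$$

On $\mathcal G$ we have $\sum_\eta\phi^2\le128\tau$. Hence

$$E(1_{\mathcal G}e^{tS}\mid z)\le e^{66\tau t^2}\qquad\text{for all real }t. \tag{A.6}$$

Let $\Phi\ge0$ be bounded, and put $h(z)=E(1_{\mathcal G}\Phi\mid z)$ and $h_2(z)=E(\Phi^2\mid z)$. Unless it vanishes identically, $h$ is positive and continuously differentiable. Let $E^*$ denote expectation under the law of $\eta$ given $z$, reweighted by $1_{\mathcal G}\Phi/h$. Then $\partial_v\log h=E^*S$. Two applications of Jensen's inequality and (A.6) give

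$$tE^*S\le E^*\log(\Phi/h)+\log E(1_{\mathcal G}e^{tS}\mid z)\le\log(h_2/h^2)+66\tau t^2 .$$

Optimizing over $t$ and $v$, we obtain $|\nabla\log h|^2\le264\tau\log(h_2/h^2)$.

Normalize $\Phi$ so that $\int h^4d\pi=1$, and put $\mathcal E=\int h^4\log h^4\,d\pi\ge0$. Since $16\cdot264\,\tau<1$, Lemma 2.1(a) yields

$$\mathcal E\le16\int h^4|\nabla\log h|^2d\pi\le\int h^4\log h_2\,d\pi-\mathcal E/2 .$$

By Jensen's inequality, $\int h^4\log h_2\,d\pi\le\mathcal E+\log\int h_2\,d\pi$. Thus $\log E\Phi^2\ge\mathcal E/2\ge0$, which means $\|h\|_4\le(E\Phi^2)^{1/2}$.

It follows that $K$ has norm at most one from $L^2(\pi)$ to $L^4(\pi)$. Since $|Kh|^{r/2}\le K|h|^{r/2}$ for $r\ge2$, we conclude that

$$\|Kh\|_{2r}\le\|h\|_r\qquad\text{for all }r\ge2. \tag{A.7}$$

*Step 3: domination.* By (A.4), for $\eta\in\mathcal G$ and all $z,z'$,

$$p(\eta\mid z)/p(\eta\mid z')\le7^{4m}e^{3m/2}\le e^{10m}.$$

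Hence $|Kh(z)|\le e^{10m/r}\|h\|_r$ for every $z$ and every $r\ge1$. Take $r=2^k$ and apply (A.7) $k-1$ times. This gives the first of the following bounds, and self-adjointness gives the second:

$$\sup_z|K^kh(z)|\le e\|h\|_2,\qquad\|K^kh\|_2\le e\|h\|_1 .$$

Let $h\ge0$. By (A.5), the function $K_0^kK^kh$ differs from the constant $\int K^kh\,d\pi\le\|h\|_1$ by at most $2^{-k}e\|h\|_1$ in $L^2(\pi)$. Therefore

$$K^{3k}h(0)\le K^kK_0^kK^kh(0)\le(1+e^22^{-k})\|h\|_1\le(1+1/m)\|h\|_1 .$$

So the subprobability law of the last $z$ is at most $(1+1/m)\pi$. On $\{H\le1/m\}$, formula (A.3) gives $\pi\le e^{2/m}N(\theta-\hat\theta,I)$. After translation by $\hat\theta$, the first inequality of (3.1) follows for every value of $\hat\theta$, and hence also unconditionally.

*Step 4: the probability of failure.* A Poisson variable with mean $2m$ exceeds $4m$ with probability at most $(e/4)^{2m}$. Otherwise $\eta$ is contained in a block of $4m$ independent observations. By (A.1) and Lemma 2.1(b), the sum of $aa^\top$ over this block has norm greater than $8\tau$ with probability at most

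$$2(1+m\alpha^2/\tau)(e/4)^{4\tau/\alpha^2}.$$

If $c_0$ is small and $m$ is large, both probabilities are at most $m^{-2}$. Thus the repetitions fail with total probability at most $6k/m^2$.

It remains to consider the final test. Let $z^*=\theta-\hat\theta+g$, where $\hat\theta$ is now random. For fixed $x$, the variable $\langle z^*,a(x)\rangle$ is the sum of a centred normal variable of variance at most $\alpha^2$ and of $m$ independent centred terms. These terms are bounded by $2\alpha^2$ and have total variance at most $\tau\alpha^2$. By Bernstein's inequality,

$$P\{|\langle z^*,a(x)\rangle|>1/2\}\le4\exp\{-1/(32\alpha^2)\}\le m^{-10}.$$

Since $\chi$ vanishes on $[-1/2,1/2]$, we obtain

$$EH(z^*)\le\Gamma m^{-4},\qquad E|\nabla(H-H_f)(z^*)|^2\le4\Gamma^2m^{-8}.$$

By Lemma 2.1(a), the second expectation bounds the mean over $\hat\theta$ of the relative entropy of $N(\theta-\hat\theta,I)$ with respect to $\pi$. The inequalities of Markov and Pinsker now give

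$$E\,\pi\{H>1/m\}\le\Gamma m^{-3}+2\Gamma m^{-4}.$$

By Step 3, the final test fails with at most twice this probability. The total probability of failure is therefore at most $1/m$ for $m\ge m_0$. ∎
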